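# Logistic Gaussian Process Density Regression When the Subspace Dimension Is Misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large sample limit of the subspace projection posterior of Tokdar, Zhu and Ghosh (2010) for every working dimension $d$, whether or not a $d$-dimensional projection is sufficient. The posterior concentrates exponentially fast on the subspaces that retain the most mutual information with the response, and on the conditional density given the selected projection. We assume that the predictors have a density, that the response has finite entropy relative to the base density, and that the truth avoids an explicit family of laws in which response and predictors are independent. The prior needs locally bi-Lipschitz compactification maps and a finite moment, of any positive order, for its scale parameters. An example shows that the exceptional family cannot be ignored. Under further boundedness, smoothness, margin and hyperprior conditions we obtain an adaptive contraction rate, including when $d$ is too small.

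**Keywords:** Posterior Consistency, Misspecification, Gaussian Process, Dimension Reduction, Mutual Information

## 1 Introduction

The spLGP model of Tokdar, Zhu and Ghosh (2010), hereafter TZG, lets the density of a response $y$ depend on $\mathbf x\in\mathbb R^p$ through its projection on an unknown $d$-dimensional subspace $\mathcal S$. Their main theorem gives $L_1$ consistency when some such projection is sufficient and five continuity, moment and tail conditions hold. In practice $d$ is a small number chosen by the analyst. TZG leave open what the posterior on $\mathcal S$ does when $d$ differs from the dimension $d_0$ of the central subspace.

Later work has sharpened the correctly specified case. Tokdar (2011), building on van der Vaart and van Zanten (2009), obtains nearly minimax rates for smooth log densities and bounded predictors. Odin, Bachoc and Lagnoux (2024) allow $p$ to grow. For density estimation with fixed $p$, they also show concentration near subspaces that contain the central one. Kim et al. (2026) give adaptive rates for a finite-rank logistic model. In all of these results the model is able to approximate the truth.

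We remove that requirement. Theorem 3.1 identifies the limit of the posterior for every $d$, and the true conditional density need only be measurable. When $d\ge d_0$ it gives the conclusion of TZG without continuity, pointwise tail or predictor moment conditions. When $d<d_0$ the posterior selects the most informative projection. Theorem 4.1 adds a rate in both cases under stronger assumptions.

The form of the limit is suggested by the Kullback–Leibler principle of Berk (1966) and Kleijn and van der Vaart (2006). The same information criterion is used for non-Bayesian dimension reduction by Yin, Li and Cook (2008). The usual sieve argument, however, is unavailable. The TZG prior has polynomial tails for both the amplitude and the inverse length scales in $\mathbf x$, and Theorem 3.3 shows that it can be inconsistent at a truth in its Kullback–Leibler support. Heavy-tailed inverse length scales are treated by Castillo and Randrianarisoa (2024) in Gaussian regression, by tempering the likelihood or using a suitable prior on the noise variance. We work with the ordinary posterior.

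Our proof separates coarse from fine length scales. This strategy, and the exceptional role of the prior mean, come from work on binary regression by Diaconis and Freedman (1993) and Coram and Lalley (2006). The new ingredients are a likelihood bound that charges each subspace exactly its information loss, and tests that are valid uniformly in the amplitude of the Gaussian process.

Section 2 describes the model, Sections 3 and 4 state the results, and the Appendix contains the proofs.

## 2 Model

Fix $1\le d\le p$ and put $D=d+1$. Let $g_0$ be a fixed positive density with distribution function $G_0$, and work with $t=G_0(y)$. Write $P_X$ for the law of $\mathbf x$ and $Q$ for the product of $P_X$ and Lebesgue measure on $[0,1]$. A conditional density $f(\mathbf x,t)$ defines the joint law $dP_f=f\,dQ$. The norm $\|\cdot\|_1$ of $L_1(Q)$ gives the distance used by TZG.

Let $Z$ be the centered Gaussian process on $\mathbb R^D$ with covariance $e^{-\|u-u'\|^2}$. Let $\mathcal B_d$ be the set of $p\times d$ matrices $\mathbf B=[\mathbf b_1:\cdots:\mathbf b_d]$ with linearly independent unit columns. The column space $\mathcal S$ of $\mathbf B$ is a point of the Grassmannian $\mathcal G_{p,d}$, with projection matrix $\mathbf P_{\mathcal S}$. For $\theta=(\mathbf B,\tau,\beta_1,\dots,\beta_d,\beta_y)$, the model is

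$$
f(\mathbf x,t)=\frac{e^{\tau Z(s_\theta(\mathbf x),\beta_yt)}}{\int_0^1e^{\tau Z(s_\theta(\mathbf x),\beta_yv)}dv},\qquad s_\theta(\mathbf x)=\big(\beta_jF_j(\mathbf b_j'\mathbf x)\big)_{j\le d}.\tag{1}
$$

Each $F_j$ is a fixed increasing bijection from $\mathbb R$ to $(-1,1)$. We assume throughout that $F_j$ and its inverse are locally Lipschitz. This is slightly more than the continuity required by TZG.

Under the prior $\Pi$, the process $Z$, the matrix $\mathbf B$ and the vector of positive scales are independent. The matrix $\mathbf B$ is uniform on $\mathcal B_d$, and

$$
\mathbb E(\tau+\beta_1+\dots+\beta_d+\beta_y)^a<\infty\quad\text{for some }a>0.\tag{2}
$$

This includes the *original prior* of TZG. There $\tau^2$ and $\sigma^2$ are inverse chi-square, the vectors $\beta_j\mathbf b_j$ are independent $\mathrm{Normal}(0,\sigma^2\mathbf I)$ given $\sigma$, and $e^{\beta_y}-1$ is gamma distributed.

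By stationarity, the mean of (1) given $\theta$ is a density $\nu_{\tau,\beta_y}(t)$ that does not involve $\mathbf x$. Let $\mathcal N$ be the $L_1$ closure of $\{\nu_{\tau,\beta_y}:\tau,\beta_y>0\}$. It contains the uniform density, as the limit $\tau\to0$.

## 3 Posterior Consistency

The observations are independent draws from $P_0=P_{f_0}$, where $f_0(\mathbf x,t)$ may depend on all of $\mathbf x$. Let $\Pi^{(n)}$ be the posterior. Define

$$
f_{\mathcal S}(\mathbf x,t)=\mathbb E[f_0(\mathbf x,t)\mid\mathbf P_{\mathcal S}\mathbf x],\qquad\Delta(\mathcal S)=P_0\log(f_0/f_{\mathcal S}).
$$

Thus $f_{\mathcal S}$ is the true density of $t$ given $\mathbf P_{\mathcal S}\mathbf x$, and $\Delta(\mathcal S)=I(y;\mathbf x)-I(y;\mathbf P_{\mathcal S}\mathbf x)$ is the mutual information lost by projecting. Let $\Delta_d$ be the infimum of $\Delta$ over $\mathcal G_{p,d}$, and let $\mathcal M_d$ be the set of minimizers.

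**Theorem 3.1.** *Let the prior be as in Section 2 and assume that*

1. *$\mathbf x$ has a Lebesgue density;*
2. *$P_0\log f_0<\infty$;*
3. *$f_0\notin\mathcal N$, which is automatic if $y$ and $\mathbf x$ are dependent.*

*Then for every $\epsilon>0$ there is a $c>0$ such that, almost surely, for all large $n$,*

$$
\Pi^{(n)}\big\{\Delta(\mathcal S)>\Delta_d+\epsilon\ \text{ or }\ \|f-f_{\mathcal S}\|_1>\epsilon\big\}\le e^{-cn}.
$$

For a fixed subspace, the model is correctly specified for the reduced data $(\mathbf P_{\mathcal S}\mathbf x,t)$. Lemmas A.3 and A.5 provide tests based on the reduced data, at fine and coarse length scales respectively. Lemma A.1 shows that their exponents can be added to the information loss $\Delta(\mathcal S)$.

Call a subspace *sufficient* if $f_{\mathcal S}=f_0$. The central subspace, when it exists, is the sufficient subspace contained in all others.

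**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $\mathcal M_d$ is nonempty and compact. For every $\epsilon>0$, almost surely,*

$$
\Pi^{(n)}\Big\{\min_{\mathcal S^*\in\mathcal M_d}\big(\|\mathbf P_{\mathcal S}-\mathbf P_{\mathcal S^*}\|+\|f-f_{\mathcal S^*}\|_1\big)<\epsilon\Big\}\to1.
$$

*If some subspace of dimension at most $d$ is sufficient, then $\Pi^{(n)}\{\|f-f_0\|_1<\epsilon\}\to1$ almost surely. If the central subspace $\mathcal S_0$ exists and $d\ge d_0$, then $\mathcal M_d=\{\mathcal S\in\mathcal G_{p,d}:\mathcal S\supset\mathcal S_0\}$.*

The conditions of TZG imply assumptions 2 and 3. Their fourth condition at the true basis gives assumption 2. Their fifth requires $f_0\to0$ as $t\to0$, whereas every $\nu\in\mathcal N$ gives $[0,1/K]$ mass at least $1/(2K)$ for each integer $K\geq1$. To see this, put $w_j=\int_{(j-1)/K}^{j/K}e^{\tau Z(0,\beta_yt)}dt$. Stationarity and reflection symmetry give

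$$
K\,\mathbb E\frac{w_1}{w_1+\dots+w_K}=\sum_{j\le K}\mathbb E\frac{w_j}{w_j+\dots+w_{j+K-1}}\ge\mathbb E\frac{w_1+\dots+w_K}{w_1+\dots+w_{2K}}=\frac12 .
$$

The next result shows that assumption 3 cannot be deleted.

**Theorem 3.3.** *Take the original prior, with any values of its constants. Let $\mathbf x$ have a bounded density with bounded support, and let*

$$
f_0(\mathbf x,t)=\nu_*(t):=\mathbb E\frac{\xi e^{\xi t}}{e^\xi-1},\qquad\xi\sim\mathrm{Normal}(0,1).
$$

*Then $\Pi^{(n)}\{\|f-f_0\|_1<\epsilon\}\to0$ in probability for some $\epsilon>0$.*

When $\beta_1$ is very large, the model gives each observation an almost independent random density. The average of these densities can equal $\nu_*$ although they are individually far from it. This $f_0$ is in the Kullback–Leibler support of the prior. So the sieve condition of Ghosal, Ghosh and Ramamoorthi (1999), which the proof of TZG invokes, fails for the original prior under these designs. Theorem 3.1 does not use it.

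**Remark.** Let $m(d)$ be the marginal likelihood in dimension $d$. Lemma A.1(c), inequality (9) and the Borel–Cantelli lemma give $n^{-1}\log\{m(d)/m(d')\}\to\Delta_{d'}-\Delta_d$ almost surely, under the assumptions of Theorem 3.1.

## 4 Rates of Convergence

Let $d_H$ be the Hellinger distance with respect to $Q$.

**Theorem 4.1.** *In addition to the assumptions of Theorem 3.1, suppose that*

1. *$\mathbf x$ and $\log f_0$ are bounded, and $y$ and $\mathbf x$ are dependent;*
2. *there are $\mathcal S_1,\dots,\mathcal S_r\in\mathcal M_d$ and $C<\infty$ such that $\min_ld_H^2(f_{\mathcal S},f_{\mathcal S_l})\le C\{\Delta(\mathcal S)-\Delta_d\}$ for all $\mathcal S\in\mathcal G_{p,d}$;*
3. *for some $\alpha>0$ and $d_*\le d$, each $\mathcal S_l$ has a basis $\mathbf B_l\in\mathcal B_d$ for which*
$$\log f_{\mathcal S_l}(\mathbf x,t)=w_l\big(F_1(\mathbf b_{l1}'\mathbf x),\dots,F_{d_*}(\mathbf b_{ld_*}'\mathbf x),t\big),$$
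*where $w_l$ is $\alpha$-Hölder on $[-1,1]^{d_*}\times[0,1]$;*
4. *the scales are independent, $\mathbb Ee^{\tau^a}<\infty$ for some $a>0$, and $\beta_1,\dots,\beta_d,\beta_y$ have densities bounded below by $c\min(\beta,1/\beta)^C$ for some $c,C>0$.*

*Then, with $\epsilon_n=n^{-\alpha/(2\alpha+d_*+1)}(\log n)^{d+3}$,*

$$
\Pi^{(n)}\big\{\Delta(\mathcal S)-\Delta_d\le\epsilon_n^2,\ \min_ld_H(f,f_{\mathcal S_l})\le\epsilon_n\big\}\to1\quad\text{in probability}.
$$

Up to the logarithm, $\epsilon_n$ is the usual minimax rate for an $\alpha$-smooth function of $d_*+1$ variables. The prior does not depend on $\alpha$ or $d_*$. Condition 4 allows half-Cauchy inverse length scales, but it excludes the original prior.

When $d\ge d_0$, condition 2 is automatic because $d_H^2$ is bounded by the Kullback–Leibler divergence, and one may take $d_*=d_0$ for a smooth truth. When $d<d_0$, condition 2 holds if $\mathcal M_d$ is finite, $\mathcal S\mapsto f_{\mathcal S}$ is Lipschitz for $d_H$, and $\Delta-\Delta_d$ grows at least quadratically away from $\mathcal M_d$. In that case $\mathcal S$ also approaches $\mathcal M_d$ at rate $\epsilon_n$.

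For example, let $\mathbf x$ be uniform on the unit disc and let $f_0=1+(2x_1\cos2\pi t+x_2\sin2\pi t)/4$, so that $d_0=2$. Take $d=1$ and a smooth $F_1$. For the line at angle $\vartheta$, with coordinate $z$,

$$f_{\mathcal S}=1+z(2\cos\vartheta\cos2\pi t+\sin\vartheta\sin2\pi t)/4.$$

Then $P_0\log f_{\mathcal S}$ is a function of $(1+3\cos^2\vartheta)^{1/2}$ with positive derivative. Conditions 1–3 hold for every $\alpha$, and the posterior selects the first coordinate axis.

## 5 Discussion

For dependent $y$ and $\mathbf x$, under the conditions above, a small working dimension has a clear interpretation. The procedure estimates the most informative $d$ linear summaries and the correct conditional law given them. When $d>d_0$, Theorem 3.2 proves the containment property that TZG assume in their heuristic for choosing $d$.

We have not determined how the posterior spreads over the surplus directions when $d>d_0$. Nor have we determined which members of $\mathcal N$, other than $\nu_*$, are points of inconsistency for the original prior.

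## Appendix: Technical Details

Constants $C,c>0$ may change from line to line. They may depend on $P_0$, the prior, and small parameters fixed earlier, but not on $\theta$, $k$ or $n$. We write $\Pr$ for probability over $Z$ and auxiliary variables with $\theta$ fixed, and $\mathbb P_n$ for the empirical measure. For standard concentration and empirical process bounds see Boucheron, Lugosi and Massart (2013).

A function $h$ is *reduced* if it depends on $\mathbf x$ only through $\mathbf P_{\mathcal S}\mathbf x$. In that case $P_0h=P_{f_{\mathcal S}}h$. For a class $\mathcal H$ of functions into $[-1,1]$, put

$$\|P-P'\|_{\mathcal H}=\sup_{h\in\mathcal H}|Ph-P'h|,\qquad R_n(\mathcal H)=\mathbb E\|\mathbb P_n-P_0\|_{\mathcal H}.$$

To ensure measurability, we tacitly replace each class by a countable $L_1(Q)$-dense subclass.

The series $Z(u)=e^{-u\cdot u}\sum_\iota\xi_\iota(2^{|\iota|}/\iota!)^{1/2}u^\iota$, over multi-indices $\iota$ and with independent standard normal $\xi_\iota$, shows that $Z$ extends to an entire function. Let $\mathcal Z_n$ be the event that $|Z|\le n$ on $\{|\mathrm{Re}\,u|_\infty\le e^n,\ |\mathrm{Im}\,u|_\infty\le2\}$. Stationarity, Borell's inequality and a union bound give $\Pr(\mathcal Z_n^c)\le e^{-n}$ for large $n$.

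On $\mathcal Z_n$, Cauchy's estimates bound the Taylor coefficients of $Z$ at points of $[-e^n/2,e^n/2]^D$ by $n2^{-|\iota|}$. Truncating at degree $O(\log n)$, the restrictions of such paths to $J$ given unit cubes in this region have

$$
\text{sup-norm entropy }O\big(J(\log n)^{D+1}\big)\text{ at any radius }n^{-C}.\tag{3}
$$

We combine (3) with a standard fact (Ghosal, Ghosh and van der Vaart 2000, Theorem 7.1). If a set of densities has Hellinger entropy $o(n\delta_n^2)$ at radius $o(\delta_n)$, then the truth can be tested against its members at distance more than $\delta_n$ with both errors at most $e^{-cn\delta_n^2}$.

### Information loss

**Lemma A.1.** *Under assumptions 1 and 2 of Theorem 3.1:*

*(a) $\mathcal S\mapsto f_{\mathcal S}$ is continuous into $L_1(Q)$, and $\Delta$ is continuous.*

*(b) For every $\eta>0$ there is a finite set $\Phi$ of bounded functions with the following property. Each $\mathcal S$ admits a $\varphi\in\Phi$ such that $P_0\varphi\ge\Delta(\mathcal S)-\eta$, and $Q(ge^\varphi)\le Qg+\eta$ for all reduced $g\ge0$ with $\sup_{\mathbf x}\int g\,dt\le1$.*

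*(c) For every $\eta>0$, almost surely for all large $n$, $\int\prod_{i\le n}(f/f_0)(\mathbf x_i,t_i)\,d\Pi\ge e^{-n(\Delta_d+\eta)}$.*

*Proof.* (a) Let $\mathcal S_k\to\mathcal S$, and choose rotations $O_k\to\mathbf I$ with $O_k\mathcal S=\mathcal S_k$. Let $p_X$ be the density of $\mathbf x$ and let $\phi(\mathbf x)$ be bounded. Then $p_X\circ O_k\to p_X$ and $(\phi p_X)\circ O_k\to\phi p_X$ in $L_1(\mathbb R^p)$, and the same holds for their marginals on $\mathcal S$.

The ratio $m_k$ of these marginals is bounded by $\sup|\phi|$. Hence $m_k\cdot(p_X\circ O_k)\to\mathbb E[\phi\mid\mathbf P_{\mathcal S}\mathbf x]\,p_X$ in $L_1$. Rotating back gives

$$
\mathbb E[\phi\mid\mathbf P_{\mathcal S_k}\mathbf x]\to\mathbb E[\phi\mid\mathbf P_{\mathcal S}\mathbf x]\quad\text{in }L_1(P_X).\tag{4}
$$

Truncation and integration over $t$ give the continuity of $f_{\mathcal S}$. By Jensen's inequality, $f_{\mathcal S}\log f_{\mathcal S}$ lies between $-1/e$ and a conditional expectation of $f_0\log^+f_0$. These functions are therefore uniformly integrable, so $\Delta(\mathcal S)=Q(f_0\log f_0)-Q(f_{\mathcal S}\log f_{\mathcal S})$ is continuous.

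(b) We use a conditional form of the Donsker–Varadhan variational formula. Fix $\mathcal S$. For bounded $\varphi_0$ put $\varphi=\varphi_0-\log\mathbb E[e^{\varphi_0(\mathbf x,t)}\mid\mathbf P_{\mathcal S}\mathbf x]$.

Let $\varphi_0$ be $\log(f_0/f_{\mathcal S})$ truncated to $[-A,A]$, with value $-A$ where $f_{\mathcal S}=0$. The conditional expectation is then at most $1+e^{-A}$, so $P_0\varphi>\Delta(\mathcal S)-\eta$ for large $A$. By bounded convergence, this inequality survives when $\varphi_0$ is replaced by its averages in $t$ over a fine finite partition of $[0,1]$.

Now $\mathbb E[e^\varphi\mid\mathbf P_{\mathcal S}\mathbf x]=1$ for every $t$, and only finitely many functions of $\mathbf x$ are involved. By (4) and (a), every $\mathcal S'$ in a neighborhood of $\mathcal S$ satisfies

$$\mathbb E\sup_t\big|\mathbb E[e^\varphi\mid\mathbf P_{\mathcal S'}\mathbf x]-1\big|\le\eta,\qquad P_0\varphi\ge\Delta(\mathcal S')-\eta.$$

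Compactness of $\mathcal G_{p,d}$ gives (b).

(c) Let $\mathbf B^*$ be a basis of some $\mathcal S^*\in\mathcal M_d$. Truncate $\log f_{\mathcal S^*}$ as above, and regard it as a function of $((F_j(\mathbf b_j^{*\prime}\mathbf x))_j,t)$. By Lusin's theorem there is a continuous $w$ on $[-1,1]^d\times[0,1]$ whose logistic transform $f$ satisfies $P_0\log(f_0/f)<\Delta_d+\eta/2$.

This divergence is continuous in $(\mathbf B,w)$. At every value of the scales, the Gaussian process has full support in the supremum norm (Tokdar and Ghosh 2007). So the inequality holds with positive prior probability. The strong law, Fubini's theorem and Fatou's lemma give (c). □

### Fine length scales

**Lemma A.2.** *Fix $\gamma\in(0,1/2)$. For each $\theta$ there is a union $E\subset\mathbb R^d$ of $N_x$ unit lattice cubes such that $P_X(s_\theta(\mathbf x)\in E)\ge1-\gamma$, each of the cubes has probability at most $C/N_x$, and $\max_j\beta_j\le CN_x$. If $\mathbf x$ is bounded, $CN_x$ unit cubes cover the range of $s_\theta(\mathbf x)$.*

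*Moreover, let $A(\mathbf x)\in[-1,1]$ be a measurable function of $\mathbf x$ and the path $Z(s_\theta(\mathbf x),\cdot)$, with mean zero for each $\mathbf x$. Then for $u>0$,*

$$
\Pr\Big\{\int_{s_\theta(\mathbf x)\in E}A(\mathbf x)\,dP_X\ge u\Big\}\le e^{-cu^2N_x}.\tag{5}
$$

*Proof.* Choose $R$ such that $\mathcal X=\{\|\mathbf x\|\le R,\ p_X(\mathbf x)\le R\}$ has probability at least $1-\gamma/4$. If $\mathbf x$ is bounded, let $R$ also bound $\|\mathbf x\|$. Let $v$ be the volume of the symmetric convex body

$$V=\{\mathbf x:\|\mathbf x\|\le R,\ \max_j\beta_j|\mathbf b_j'\mathbf x|\le1\}.$$

Then $v\le C/\max_j\beta_j$. By a packing argument, $C/v$ translates of $V$ cover the ball of radius $R$. The Lipschitz property of the $F_j$ shows that the image of this ball under $s_\theta$ meets at most $C/v$ cubes.

Two points of the ball that are mapped to the same cube differ by an element of $CV$. So $\mathcal X$ contributes at most $C_1v$ to the probability of any cube. Among the cubes that meet the image, keep those of probability at most $2C_1v$. A rejected cube receives at least half of its probability from $\mathcal X^c$, so the kept cubes have total probability at least $1-\gamma$. Hence $N_x\asymp1/v$, which proves the first part.

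For (5) we use Theorem 1(i) of Chen, Dafnis and Paouris (2015). It states that if centered jointly Gaussian vectors $X_i$ have joint covariance at most $\varrho$ times its block diagonal, then $\mathbb E\prod_i\phi_i(X_i)\le\prod_i(\mathbb E\phi_i(X_i)^\varrho)^{1/\varrho}$ for all $\phi_i\ge0$.

Take one point $s_i$ in each cube. The matrix $(e^{-\|s_i-s_j\|^2})$ has row sums at most some $\varrho=\varrho(d)$. Since the kernel is a product, the inequality applies to the paths $Z(s_i,\cdot)$. It extends from finitely many coordinates to bounded functionals of the paths by martingale convergence.

The integral in (5) is an average of sums $\sum_i\pi_iA(\mathbf x_i)$, where $\pi_i$ is the probability of cube $i$ and $s_\theta(\mathbf x_i)$ lies in that cube. By Jensen's inequality and Hoeffding's lemma, its moment generating function at $\lambda$ is at most $\exp(\varrho\lambda^2\sum_i\pi_i^2/2)$. Since $\sum_i\pi_i^2\le C/N_x$, (5) follows. □

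With $\gamma$ fixed, put $N=N(\theta)=N_x(1+\beta_y)$.

**Lemma A.3.** *Given $\epsilon>0$, the following holds for every sufficiently small $\gamma$. If $\inf_{\nu\in\mathcal N}\|f_{\mathcal S}-\nu\|_1\ge\epsilon$ and $N\ge Ck$ for an integer $k\ge1$, then there is a class $\mathcal H$ of reduced functions with $R_n(\mathcal H)\le C\sqrt{k/n}$ and*

$$\Pr\{\|P_f-P_0\|_{\mathcal H}\le\gamma\}\le Ce^{-ck}.$$

*Proof.* Put $m=\lfloor\gamma k\rfloor$ and $M=\log^2(N/m)$. By increasing $C$ we may assume that both are large. Below, $o(1)$ refers to $M\to\infty$, uniformly in $\theta$ and $k$.

Suppose first that $\beta_y\le M^3$, so that $N_x\ge m$. Let $\nu=\nu_{\tau,\beta_y}$ and $h=1\{f_{\mathcal S}>\nu\}$, and put $g=1_E(s_\theta(\mathbf x))(h-\int h\nu\,dt)$. Then $P_0g\ge\epsilon/2-\gamma$, and (5) applies to $P_fg$. So $\mathcal H=\{g\}$ works. From now on $\beta_y>M^3$.

*Step 1: the class.* Tile $\mathbb R^D$ by cubes of side $M^2$. The *core* of a tile consists of its points at distance at least $M$ from its boundary. By averaging over shifts, place the tiling so that $(s_\theta(\mathbf x),\beta_yt)$ misses the cores with $P_0$-probability at most $2D/M$.

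Call a tile a *block* if it lies in $\mathbb R^d\times[0,\beta_y]$ and its projection on $\mathbb R^d$ meets $E$. Blocks with the same projection form a *column*. Each column has $K\ge\beta_y/M^2-2$ *rows*, and there are at most $N$ blocks.

Let $\mathcal A$ be the set where $s_\theta(\mathbf x)\in E$ and $(s_\theta(\mathbf x),\beta_yt)$ lies in the core of a block. Then $P_0(\mathcal A^c)\le\gamma+o(1)$. The part of $E$ under a column has probability at most $CM^{2d}/N_x$. So the part of $\mathcal A$ in any $k$ blocks has $Q$-measure at most $CkM^{2D}/N=o(1)$, and hence $P_0$-measure $o(1)$.

Let $q_l(\mathbf x)$ be the mass that $f_{\mathcal S}(\mathbf x,\cdot)$ gives to row $l$, and put

$$g(\mathbf x,l)=1\{q_l>1/K\}-K^{-1}\sum_{l'}1\{q_{l'}>1/K\}.$$

Averaging in $t$ over intervals of length at most $1/M$ changes $f_0$ by $o(1)$ in $L_1$. By Jensen's inequality the same holds for $f_{\mathcal S}$. Since $\|f_{\mathcal S}-1\|_1\ge\epsilon$,

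$$\mathbb E\sum_lq_l\,g(\mathbf x,l)\ge\mathbb E\sum_l(q_l-1/K)_+\ge\epsilon/2-o(1).$$

Regard $g$ as a function of $(\mathbf x,t)$ on $\mathcal A$, and set it to zero elsewhere. Then $P_0g\ge\epsilon/2-2\gamma$.

Let $\mathcal H$ consist of $g$, $1_{\mathcal A}$, and the indicators of the parts of $\mathcal A$ lying in at most $k$ blocks. The Cauchy–Schwarz inequality over blocks gives $R_n(\mathcal H)\le3\sqrt{k/n}$.

*Step 2: an auxiliary sample.* Draw $m$ points from $P_f$. Call index $i$ *isolated* if its point lies in $\mathcal A$, no other sampled point of $\mathcal A$ shares its block $b_i$, and at most $\gamma K$ of the points $s_\theta(\mathbf x_j)$ lie in the part of $E$ under its column.

Suppose that $\|P_f-P_0\|_{\mathcal H}\le\gamma$. Then $P_fg\ge\epsilon/2-3\gamma$ and $P_f(\mathcal A^c)\le3\gamma$. Fewer than $k$ blocks have $P_f$-mass above $1/k$ in $\mathcal A$, so their total mass is at most $2\gamma$. The column condition fails with probability at most $(1+CmM^{2d}/N_x)/(\gamma K)=o(1)$. An index therefore fails to be isolated with probability at most $5\gamma+m/k+o(1)\le7\gamma$.

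By the inequalities of Markov and Hoeffding, the following event $\Omega$ then has conditional probability at least $1/2$: at least $(1-28\gamma)m$ indices are isolated, and the sum of $g$ over them is at least $(\epsilon/2-32\gamma)m$. It suffices to prove $\Pr(\Omega)\le Ce^{-cm}$. We condition on the $\mathbf x_i$, which are independent of $Z$.

*Step 3: independent blocks.* Write $Z(u)=\int\psi(u-v)W(dv)$, where $W$ is white noise and $\psi(u)\propto e^{-2\|u\|^2}$. On the core of each block, define $\tilde Z$ by restricting the integral to that block. Call the block *spoiled* if $\sup|Z-\tilde Z|>e^{-M}$ on its core.

On a core, $Z-\tilde Z$ and its derivatives up to order $D$ have variances at most $Ce^{-3M^2}$. By Sobolev's inequality, the supremum has mean at most $e^{-M^2}$. Given one point $u_b$ in each of $j$ cores, put $\psi_b(v)=\psi(u_b-v)1\{v\notin b\}$. Any signed sum of the errors at these points has variance at most

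$$\Big(\sup_v\sum_b\psi_b(v)\Big)\sum_b\int\psi_b\le Cje^{-M^2}.$$

Borell's inequality, applied to the sum of the $j$ suprema, shows that $j$ given blocks are all spoiled with probability at most $\exp(-je^M)$.

Take $j=\lfloor m/M\rfloor+1$. There are at most $(eMe^{\sqrt M})^j$ sets of $j$ blocks. So, outside an event of probability $e^{-m}$, at most $m/M$ blocks are spoiled. The set of spoiled blocks then has $e^{o(1)m}$ possible values.

For $s_\theta(\mathbf x_i)$ in $E$ and under the cores of a column, divide $[0,1]$ into the $K$ core intervals $I_b$ and the remainder. We may generate the piece containing $t_i$ by maximizing its log probability plus an independent standard Gumbel variable. With these variables $G_{ib}$, put

$$X_{ib}=\tau^{-1}\Big\{\log\int_{I_b}e^{\tau\tilde Z(s_\theta(\mathbf x_i),\beta_yt)}dt+G_{ib}\Big\}.$$

Let $\tilde b_i$ maximize $X_{ib}$ over the unspoiled blocks of the column. If $i$ is isolated and $b_i$ is unspoiled, then $X_{ib_i}\ge X_{i\tilde b_i}-2e^{-M}$, whatever the value of $\tau$.

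*Step 4: near ties are rare.* Suppose that $b_i\ne\tilde b_i$ for at least $\gamma m$ such indices. A random two-coloring of the blocks yields a set $J$ of $j=\lceil\gamma m/4\rceil$ of them for which $U=\{b_i:i\in J\}$ is disjoint from $\{\tilde b_i:i\in J\}$. Then $|U|=j$, and for each $b\in U$,

$$\Gamma_b:=\max_{i\in J}\Big(X_{ib}-\max_{b'\notin U,\ b'\text{ unspoiled}}X_{ib'}\Big)\in[-2e^{-M},0],$$

where $i$ and $b'$ range over the column of $b$.

Fix $J$, $U$ and a deterministic set in the role of the spoiled blocks. Let $\xi_b=M^{-D}W(b)$ for $b\in U$; these are independent standard normal variables. Condition on the Gumbel variables and on the part of $W$ orthogonal to the $\xi_b$. Then $\Gamma_b$ is a function of $\xi_b$ alone, increasing with slope at least $cM^{-D}$. The display therefore holds for all $b\in U$ with probability at most $(CM^De^{-M})^j$.

There are at most $e^{o(1)m}2^m(Ce^{\sqrt M})^j$ choices of the three sets. The total probability is at most $e^{-m}$ for large $M$.

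*Step 5: exchangeability.* Suppose that $\Omega$ occurs and the two exceptional events of Steps 3 and 4 do not. Remove the isolated indices for which $b_i$ is spoiled, or $b_i\ne\tilde b_i$, or the column has more than $\gamma K$ spoiled blocks. These number at most $m/M$, $\gamma m$ and $m/M$ respectively. There remains a set $I$ with $|I|\ge(1-30\gamma)m$, on which the $\tilde b_i$ are distinct and $\sum_{i\in I}g(\mathbf x_i,\text{row of }\tilde b_i)\ge\epsilon m/4$.

Fix $I$ and a deterministic set in the role of the spoiled blocks, with at most $\gamma K$ members of each in any column used by $I$. The law of $(\tilde b_i)_{i\in I}$ is invariant under separate permutations of the remaining blocks in each column. So each assignment of distinct blocks has probability at most $\{(1-2\gamma)K\}^{-|I|}$.

Each $g(\mathbf x_i,\cdot)$ has average zero and range of length at most one. By Hoeffding's inequality, at most $K^{|I|}e^{-\epsilon^2m/8}$ assignments give the required sum. Summing over the two fixed sets gives the bound

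$$e^{o(1)m}\Big(\frac{e}{30\gamma}\Big)^{30\gamma m}(1-2\gamma)^{-m}e^{-\epsilon^2m/8}.$$

This is at most $e^{-cm}$ when $\gamma$ is small and $M$ is large. □

### Coarse length scales

Let $\mathbb H$ be the reproducing kernel Hilbert space of $Z$, and let $\kappa_u\in\mathbb H$ represent evaluation at $u$. The next lemma reduces an approximation error by a fixed factor, however small that error already is. This will make the tests uniform in $\tau$.

**Lemma A.4.** *Fix $\gamma_1>0$. There are $L>1$ and $C$ with the following property. If $N\le k$ and $V\subset\mathbb H$ has dimension at most $k$, then there are subspaces $V_0\subset V_1\subset\cdots$ with $\dim V_j\le CL^jk$ and*

$$\operatorname{dist}(\kappa_u-\kappa_{u'},V_j)\le CL^{-j}\operatorname{dist}(\kappa_u-\kappa_{u'},V)$$

*for all $u=(s,\beta_yt)$ and $u'=(s,\beta_yt')$ with $s\in E$, $t,t'\in[0,1]$ and $|t-t'|\ge\gamma_1$.*

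*Proof.* Complexify $\mathbb H$. Its squared norm is a multiple of $\int|\hat h(\omega)|^2e^{\|\omega\|^2/4}d\omega$. For a closed subspace $Y$, let $e_Y(u)$ and $e_Y(u,u')$ be the suprema of $|h(u)|$ and $|h(u)-h(u')|$ over its unit ball. With $Y=V^\perp$, the distance on the right of the claim is $e_Y(u,u')$.

*Step 1: from increments to values.* Write $u=(s,v)$ and $u'=(s,v')$, and put $\lambda=1/\max(1,\beta_y)$. Split $h=h_++h_-$ according to the sign of the last frequency, and let $h_\pm^\flat=e^{\mp i\lambda v}h_\pm$. Then $\|h_\pm^\flat\|\le e^{1/8}\|h\|$.

Let $Y_0$ consist of those $h$ for which all four functions $h_\pm,h_\pm^\flat$ lie in $Y$. Then $Y_0\subset Y$, and its codimension is at most $4k$. We have

$$(e^{\mp i\lambda v}-e^{\mp i\lambda v'})h_\pm(u)=h_\pm^\flat(u)-h_\pm^\flat(u')-e^{\mp i\lambda v'}\{h_\pm(u)-h_\pm(u')\}.$$

Since $\gamma_1\min(1,\|u-u'\|)\le\lambda|v-v'|\le1$, it follows that

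$$
\min(1,\|u-u'\|)\{e_{Y_0}(u)+e_{Y_0}(u')\}\le Ce_Y(u,u').\tag{6}
$$

*Step 2: a division identity.* The following is in the spirit of Gleason's problem in complex analysis. We claim that there are an integer $L\geq2$ and $r_0\in(0,1)$, depending only on $D$, with this property. For every finite $\Lambda\subset\mathbb Z^D$ there are a closed subspace $Y_*$ of codimension at most $C|\Lambda|$, operators $A_l$ of norm at most $C$, and $C$-Lipschitz functions $g_l$ such that

$$
h=\sum_{l=1}^{L-1}g_l\,A_lh\quad(h\in Y_*),\qquad\sum_l|g_l(u)|\,\|A_l\|\le\frac1{2L}\quad(\operatorname{dist}(u,\Lambda)\le r_0).\tag{7}
$$

Let $\mathcal Q=[-\pi,\pi)^D$, let $R$ be a positive integer, and put $\Omega=(2R+1)\pi$. Split the frequencies outside $(2R+1)\mathcal Q$ into $2D$ sets contained in the half-spaces $\{\pm\omega_j\ge\Omega\}$. The corresponding part of $h$ is $e^{\pm i\Omega u_j}$ times a function of norm at most $e^{-\Omega^2/8}\|h\|$, because the shift lowers $\|\omega\|^2$ by at least $\Omega^2$.

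The rest of $h$ is $\sum_{|r|_\infty\le R}e^{2\pi ir\cdot u}h_r$, where each $h_r$ has spectrum in $\mathcal Q$. Let $Y_*$ be the set of $h$ for which every $h_r$ vanishes on $\Lambda$. Put

$$\chi(u)=\sum_{z\in\Lambda}\prod_{j\le D}\frac{\sin^2\pi(u_j-z_j)}{\pi^2(u_j-z_j)^2}.$$

Then $0\le\chi\le1$, $\chi=1_\Lambda$ on $\mathbb Z^D$, and $\chi$ has spectrum in $[-2\pi,2\pi]^D$. By Bernstein's inequality it is $C$-Lipschitz.

Write $\chi h_r=\sum_{|q|_\infty\le1}e^{2\pi iq\cdot u}h_{rq}$, where each $h_{rq}$ has spectrum in $\mathcal Q$. For $h\in Y_*$, the function $\chi h_r$ vanishes on $\mathbb Z^D$. Hence so does $\sum_qh_{rq}$, which is therefore zero by the sampling theorem. Thus

$$h_r=(1-\chi)h_r+\sum_q(e^{2\pi iq\cdot u}-1)h_{rq}.$$

The maps $h\mapsto h_r$ and $h\mapsto h_{rq}$ have norms bounded in terms of $D$. Their multipliers vanish on $\Lambda$ and are Lipschitz. We obtain the identity in (7) with $L=O(R^D)$, and the sum in (7) is at most $2De^{-\Omega^2/8}+C_Rr_0$. Choose $R$ large and then $r_0$ small. This proves the claim, and by translation it holds for every coset of $\mathbb Z^D$.

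*Step 3: iteration.* Choose finitely many cosets whose union is $r_0/2$-dense in $\mathbb R^D$. For each, let $\Lambda$ be its set of points within distance one of $E\times[0,\beta_y]$, so that $|\Lambda|\le Ck$. Starting from $Y_0$, define

$$Y_{j+1}=Y_j\cap Y_*\cap\bigcap_lA_l^{-1}Y_j.$$

The codimension of $Y_j$ is at most $CL^jk$. For $u,u'$ within $r_0$ of $\Lambda$, (7) gives

$$e_{Y_{j+1}}(u)\le\frac{e_{Y_j}(u)}{2L},\qquad e_{Y_{j+1}}(u,u')\le\frac{e_{Y_j}(u,u')}{2L}+C\|u-u'\|\,e_{Y_j}(u').$$

Let $\bar Y_j$ be the intersection of the spaces $Y_j$ over the cosets. If $\|u-u'\|\le r_0/2$, one coset serves both points, and we use both recursions with (6). Otherwise we apply the first recursion and (6) to each point separately. In either case,

$$e_{\bar Y_j}(u,u')\le C(j+1)(2L)^{-j}e_Y(u,u').$$

Let $V_j$ be the orthogonal complement, in the real space $\mathbb H$, of the real functions in $\bar Y_j$. This at most doubles the dimension count. □

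**Lemma A.5.** *Let $0<\gamma<\min(1/2,\epsilon/28)$. If $N\le k$ for an integer $k$, there is a class $\mathcal H$ of reduced functions with $R_n(\mathcal H)\le C\sqrt{k/n}$ and*

$$\Pr\{\|f-f_{\mathcal S}\|_1\ge\epsilon,\ \|P_f-P_0\|_{\mathcal H}\le\gamma\}\le Ce^{-k}.$$

*Proof.* We may assume that $k$ is large. As in noise-contrastive estimation (Gutmann and Hyvärinen 2012), we compare each response with an artificial one. Let $\mu$ be the law of $w=(\mathbf x,t,t')$, where $\mathbf x\sim P_X$ and $t,t'$ are conditionally independent draws from $f_{\mathcal S}$. Let $\mu_f$ be the law when $t$ is drawn from $f$ instead.

Put $\kappa_w=\kappa_{(s_\theta(\mathbf x),\beta_yt)}-\kappa_{(s_\theta(\mathbf x),\beta_yt')}$. Extend $Z$ to an isonormal process on $\mathbb H$ by $Z(\kappa_u)=Z(u)$.

*Step 1: a scale for the increments.* Let $V$ be spanned by the $\kappa_w$ from $\lceil16/\gamma\rceil$ independent batches of $k$ draws from $\mu$, and put $\sigma(w)=\operatorname{dist}(\kappa_w,V)$. By exchangeability of batches, the span of a fresh batch is strictly closer than $V$ to a fresh $\kappa_w$ with probability at most $\gamma/16$. Fix a realization of $V$ for which this bound holds. Kernels at distinct points are linearly independent, so $\sigma>0$ almost everywhere. Define

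$$T(w)=\frac{Z(\kappa_w)}{\sigma(w)}-o(w),\qquad o(w)=\frac{\log\{f_{\mathcal S}(\mathbf x,t)/f_{\mathcal S}(\mathbf x,t')\}}{\tau\sigma(w)}.$$

We claim that for some $\delta=\delta(\gamma)>0$,

$$
\Pr\{\mu(|T|\le2\delta)>\gamma\}\le2e^{-k}.\tag{8}
$$

Draw $w_1,\dots,w_k$ from $\mu$, independently of $Z$. Call $i$ *regular* if $\kappa_{w_i}$ is at distance at least $\sigma(w_i)$ from the span of its predecessors. With probability at least $3/4$, at most $\gamma k/4$ indices are not regular. If $Z$ is in the event in (8), then with probability at least $3/4$ we have $|T(w_i)|\le2\delta$ for at least $\gamma k/2$ indices.

Given the $w_i$, a regular $T(w_i)$ has conditional variance at least one given its predecessors. So the probability that $\gamma k/4$ regular indices satisfy $|T(w_i)|\le2\delta$ is at most $2^k(2\delta)^{\gamma k/4}$. This proves (8) for small $\delta$.

*Step 2: the class.* Choose $\gamma_1>0$ so that $\mathbb E\sup_I\int_If_0(\mathbf x,t)dt\le\gamma$, where $I$ ranges over intervals of length at most $2\gamma_1$. By Jensen's inequality the same bound holds for $f_{\mathcal S}$. The set $\mathcal W=\{s_\theta(\mathbf x)\in E,\ |t-t'|\ge\gamma_1\}$ therefore has $\mu_f(\mathcal W^c)\le2\gamma$ for every $f$.

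Put $\psi_w=1_{\mathcal W}(w)\kappa_w/\sigma(w)$. Lemma A.4, with $Ck$ in place of $k$, gives spaces $V_j$ with $\operatorname{dist}(\psi_w,V_j)\le CL^{-j}$. Fix $j_0$ so that this bound is at most $\gamma\delta/4$.

Let $\psi_w^\perp$ be the component of $\psi_w$ orthogonal to $V_{j_0}$. Add the top $k$ eigenvectors of $\int\psi_w^\perp\otimes\psi_w^\perp\,d\mu$ to every $V_j$ with $j\ge j_0$. Almost surely, for almost every $w$,

$$Z(\psi_w)=\langle z,\psi_w\rangle+\zeta(w),\qquad\zeta(w)=\sum_{j\ge j_0}\langle z_j,\psi_w\rangle,$$

where $z$ and $z_j$ are standard Gaussian vectors in $V_{j_0}$ and $V_{j+1}\ominus V_j$.

The covariance of $\zeta$ in $L_2(\mu)$ has trace at most $(\gamma\delta/4)^2$ and norm at most $(\gamma\delta/4)^2/k$. By Gaussian concentration, outside an event of probability $Ce^{-k}$ we have $\mu|\zeta|\le\gamma\delta$ and $\|z_j\|^2\le CL^jk$ for all $j\ge j_0$.

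Consider the functions

$$h_1(w)=1_{\mathcal W}(w)1\{\langle z,\psi_w\rangle-o(w)\ge-\delta\},\qquad h_2(w)=\min(1,|\zeta(w)|/\delta),$$

as $z$ ranges over $V_{j_0}$ and the $z_j$ range over the stated balls. The first family has VC dimension at most $Ck$. By the contraction inequality, the Rademacher complexity of the second is at most $C\sum_jL^{-j}\sqrt{L^jk/n}\le C\sqrt{k/n}$.

Let $\mathcal H$ consist of the averages of these functions over $t'\sim f_{\mathcal S}(\mathbf x,\cdot)$. Symmetrization and Jensen's inequality give $R_n(\mathcal H)\le C\sqrt{k/n}$.

*Step 3: separation.* Work outside the exceptional events, and take the $h_1,h_2$ determined by $Z$. Then

$$1_{\mathcal W}1\{T\ge0\}\le h_1+h_2\le1\{T\ge-2\delta\}+2h_2.$$

Swapping $t$ and $t'$ changes the sign of $T$, so $\mu(T>0)\le1/2$. Hence $\mu(h_1+h_2)\le1/2+3\gamma$.

Next, $T\ge0$ means that $f(\mathbf x,t)f_{\mathcal S}(\mathbf x,t')\ge f(\mathbf x,t')f_{\mathcal S}(\mathbf x,t)$. So $\mu_f(T\ge0)$ is at least half the integral of the larger of these two products. Integrating out $t'$ shows that their $L_1$ distance is at least $\|f-f_{\mathcal S}\|_1$. Thus

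$$\mu_f(h_1+h_2)\ge\tfrac12+\tfrac14\|f-f_{\mathcal S}\|_1-2\gamma.$$

If $\|f-f_{\mathcal S}\|_1\ge\epsilon$, the two expectations differ by more than $2\gamma$. Therefore $\|P_f-P_0\|_{\mathcal H}>\gamma$. □

### Proofs of the theorems

**Proof of Theorem 3.1.** We first check that $f_{\mathcal S}\notin\mathcal N$ for $\mathcal S\in\mathcal M_d$. If $y$ and $\mathbf x$ are independent, this is assumption 3. Otherwise, characteristic functions show that $y$ and some $\mathbf b'\mathbf x$ are dependent. Every $\mathcal S\in\mathcal M_d$ then retains positive information, so $f_{\mathcal S}$ depends on $\mathbf x$.

By Lemma A.1(a) and compactness, we may decrease $\epsilon$ so that $\inf_{\nu\in\mathcal N}\|f_{\mathcal S}-\nu\|_1\ge\epsilon$ whenever $\Delta(\mathcal S)\le\Delta_d+\epsilon$. Choose $\gamma$ small enough for Lemmas A.3 and A.5 with $\epsilon/2$ in place of $\epsilon$.

Let $k=\lfloor c_0n\rfloor$ with $c_0>0$ small. If $N(\theta)\le k$, apply Lemma A.5. Otherwise apply Lemma A.3 with $\lfloor k/C\rfloor$. For every $\theta$ with $\Delta(\mathcal S)\le\Delta_d+\epsilon$, we obtain a class $\mathcal H_\theta$ with $R_n(\mathcal H_\theta)\le\gamma/4$. The event bounded in the relevant lemma, which we call *failure*, has probability at most $Ce^{-cn}$.

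Let $\Theta_n$ consist of those $\theta$ with $\Delta(\mathcal S)\le\Delta_d+\epsilon$ and all scales at most $e^{\delta n}$, where $\delta\in(0,1)$. Choose a net in $\Theta_n$ of mesh $e^{-3\delta n}$ for the coordinates $(\theta,\mathbf P_{\mathcal S})$. It can be taken to have at most $e^{C\delta n}$ points, with $C$ depending only on $p$.

Let $\theta'$ be a net point nearest to $\theta$. Let $\mathcal S'$ be its subspace, and let $f'$ be the density (1) formed from $\theta'$ and the same $Z$. On $\mathcal Z_n$ and for $\|\mathbf x\|\le R$, the exponents of $f$ and $f'$ differ by at most $C_Rne^{-\delta n}$. Hence $\|f-f'\|_1\to0$ uniformly on $\Theta_n\times\mathcal Z_n$. Also $\|f_{\mathcal S}-f_{\mathcal S'}\|_1\to0$ uniformly.

Take $\Phi$ from Lemma A.1(b), with $\eta$ to be chosen last. Let $A_n$ be the event that

$$\|\mathbb P_n-P_0\|_{\mathcal H_{\theta'}}\le\gamma/2\ \text{ for all net points},\qquad\mathbb P_n\varphi\ge P_0\varphi-\eta\ \text{ for all }\varphi\in\Phi.$$

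By McDiarmid's inequality, each condition of the first kind fails with probability at most $e^{-n\gamma^2/32}$. Fix $\delta$ small enough for the union bound to be summable. Together with the strong law, this shows that almost surely $A_n$ holds for all large $n$.

For any $f$ in the model, Markov's inequality with the $\varphi$ attached to its subspace gives

$$
P_f^n(A_n)\le e^{-n(\Delta(\mathcal S)-2\eta)}(1+\eta)^n\le e^{-n(\Delta(\mathcal S)-3\eta)}.\tag{9}
$$

We split the set in the theorem into three parts.

(i) If $\Delta(\mathcal S)>\Delta_d+\epsilon$, then (9) is at most $e^{-n(\Delta_d+\epsilon-3\eta)}$.

(ii) Among the remaining parameters, consider those for which a scale exceeds $e^{\delta n}$, or $Z\notin\mathcal Z_n$, or $(\theta',Z)$ is a failure. By (2), they have prior probability at most $Ce^{-cn}$. On this part, (9) is at most $e^{-n(\Delta_d-3\eta)}$.

(iii) On what is left, $\|f'-f_{\mathcal S'}\|_1\ge\epsilon/2$ for large $n$. So some $h\in\pm\mathcal H_{\theta'}$ has $P_{f'}h>P_0h+\gamma$. Take the $\varphi$ attached to $\mathcal S'$, and put $\lambda=\gamma/2$. Lemma A.1(b), applied to $f'e^{-\lambda h-1}$, and Hoeffding's lemma give

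$$P_fe^{\varphi-\lambda h}\le P_{f'}e^{-\lambda h}+e\eta+o(1)\le\exp(-\lambda P_{f'}h+\lambda^2/2+9\eta).$$

On $A_n$ we have $\mathbb P_n(\varphi-\lambda h)\ge\Delta_d-2\eta-\lambda(P_0h+\gamma/2)$. Therefore

$$P_f^n(A_n)\le e^{-n(\Delta_d+\gamma^2/8-11\eta)}.$$

The expectation of $1_{A_n}\prod_i(f/f_0)(\mathbf x_i,t_i)$ is at most $P_f^n(A_n)$. So the posterior numerator of the set in the theorem, restricted to $A_n$, has expectation at most $Ce^{-n(\Delta_d+c_1-11\eta)}$. Here $c_1>0$ does not depend on $\eta$. Take $\eta=c_1/24$. Markov's inequality, the Borel–Cantelli lemma and Lemma A.1(c) complete the proof. □

**Proof of Theorem 3.2.** By Lemma A.1(a) and compactness, $\mathcal M_d$ is nonempty and compact, and the sets $\{\Delta\le\Delta_d+\epsilon\}$ shrink to it as $\epsilon\to0$. The first limit follows from Theorem 3.1 and the uniform continuity of $\mathcal S\mapsto f_{\mathcal S}$. The other assertions hold because $\Delta(\mathcal S)=0$ exactly when $\mathcal S$ is sufficient, and every subspace containing a sufficient one is sufficient. □

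**Proof of Theorem 3.3.** We first bound the denominator. The set

$$\beta_1\ge n^4,\qquad n^{-2}\le\beta_y\le2n^{-2},\qquad|\sqrt2\,\tau\beta_y-1|\le n^{-2}$$

has prior probability at least $n^{-C}$. Fix $\theta$ in it. With probability $1-O(1/n)$, the numbers $\mathbf b_1'\mathbf x_i$ are $n^{-3}$ apart, so the points $s_\theta(\mathbf x_i)$ are $cn$ apart.

The standard normal variables $\xi_i=\partial_DZ(s_\theta(\mathbf x_i),0)/\sqrt2$ then have correlations at most $e^{-cn^2}$. Their joint law is within $o(1)$ in total variation of independence. By Taylor's formula, $f(\mathbf x_i,\cdot)$ is within expected $L_1$ distance $O(n^{-2})$ of the density proportional to $e^{\xi_it}$.

So the law of the data given $\theta$ is within $o(1)$ of $P_0^n$ in total variation, uniformly over this set. It follows that $\int\prod_i(f/f_0)\,d\Pi\ge n^{-C}/2$ with probability tending to one.

We next record two properties of $\nu_*$.

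First, $\nu_*$ is the Laplace transform of a finite measure that is not a multiple of a Gaussian law. By Marcinkiewicz's theorem, which says that only Gaussian laws have a characteristic function of the form $e^{\text{polynomial}}$, $\log\nu_*$ is not a polynomial. Polynomials of bounded degree are closed under convergence in measure. So $\nu_*$ is at positive $L_1$ distance from the densities whose logarithms are polynomials of any given degree.

Second, the logistic transforms of $w$ and $-w$ have constant product, and $\nu_*$ is not constant. So for some $\epsilon>0$ they are never both within $10\epsilon$ of $\nu_*$. By the symmetry of $Z$, $\Pr\{\|f(\mathbf x,\cdot)-\nu_*\|_1\le10\epsilon\}\le1/2$ for all $\mathbf x$ and $\theta$.

Let $L_\epsilon=\{\|f-f_0\|_1<\epsilon\}$ and fix an integer $A\geq1$. It suffices to show that the numerator of $\Pi^{(n)}(L_\epsilon)$ is $O_P(n^{-A})$. We may therefore discard sets of prior probability $O(n^{-A})$.

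On $L_\epsilon$, the inequality $\|f(\mathbf x,\cdot)-\nu_*\|_1\le10\epsilon$ holds on a set of $P_X$-probability at least $0.9$. By (5) with $\gamma=0.1$, $\Pr(L_\epsilon)\le\exp(-c\max_j\beta_j)$.

Put $J=10A$ and $\eta=1/(10J+10)$. Using this bound and the tails of the original prior, we may restrict to $\mathcal Z_n$ and

$$\max_j\beta_j\le n^{1/(4d)},\qquad\beta_y\le\log n,\qquad n^{-\eta}\le\tau\le n^{C}.$$

By (3) and a polynomial net in $\theta$, these densities have Hellinger entropy $o(n^{1/2})$ at radius $1/n$. A test with errors $e^{-cn^{3/5}}$ removes those with $\|f-f_0\|_1>n^{-1/5}$. It remains to bound the prior probability of the others.

If $\beta_y\le n^{-\eta}$, Cauchy's estimates put $\log f(\mathbf x,\cdot)$ within $o(1)$ of a polynomial of fixed degree, uniformly in $\mathbf x$. For large $n$ this rules out $\|f-f_0\|_1\le n^{-1/5}$.

If $\beta_y>n^{-\eta}$, draw $\mathbf x\sim P_X$ and draw $t_0,\dots,t_J$ uniformly from $J+1$ fixed, separated subintervals of $[0,1]$. Put $v_l=\beta_yt_l$. Suppose that $\|f-f_0\|_1\le n^{-1/5}$. By Markov's inequality, with probability at least $1/2$, each of the $J$ increments $\tau\{Z(s_\theta(\mathbf x),v_l)-Z(s_\theta(\mathbf x),v_0)\}$ is within $Cn^{-1/5}$ of $\log\{\nu_*(t_l)/\nu_*(t_0)\}$.

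The function $e^{-(v-v_l)^2}\prod_{i<l}(v-v_i)/(v_l-v_i)$ has norm at most $C\min(1,\beta_y)^{-J}$ in the one-dimensional reproducing kernel space. It equals one at $v_l$ and vanishes at the earlier points. So, given the earlier values, $Z(s_\theta(\mathbf x),v_l)$ has standard deviation at least $c\min(1,\beta_y)^J$. The required probability is at most

$$2\big(Cn^{-1/5+\eta(J+1)}\big)^J=O(n^{-A}).\qquad\square$$

**Proof of Theorem 4.1.** Put $a_n=n^{1/(2\alpha+d_*+1)}$ and $k_n=a_n^{d_*+1}(\log n)^{D+1}$. Write $\ell(f)=\prod_if(\mathbf x_i,t_i)$ and $\ell^*=\max_l\ell(f_{\mathcal S_l})$.

*Denominator.* Lemmas 4.3 and 4.6 of van der Vaart and van Zanten (2009), with the Cameron–Martin formula, give the following bound. The squared exponential process in $d_*+1$ variables, rescaled by $a_n$, lies within $Ca_n^{-\alpha}$ of a given $\alpha$-Hölder function on a cube with probability at least $\exp\{-Ca_n^{d_*+1}(\log n)^{d_*+2}\}$. The constants depend on the function only through its Hölder norm.

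Apply this to $w_l/\tau$, for $\tau$ in a compact subset of $(0,\infty)$ of positive prior probability. Take $\mathbf B=\mathbf B_l$, $\beta_1=\dots=\beta_{d_*}=\beta_y=a_n$, and the other $\beta_j$ equal to zero. The use of vanishing scales follows the freezing of paths in Castillo and Randrianarisoa (2024).

For the data reduced by $\mathbf B_l$, the true density is $f_{\mathcal S_l}$. So on the small ball, the first two $P_0$-moments of $\log(f_{\mathcal S_l}/f)$ are $O(a_n^{-2\alpha})$. On $\mathcal Z_n$, moving $\mathbf B$ and the inverse length scales by at most $n^{-4}$ changes $\log\ell(f)$ by $O(1)$. These perturbations have prior probability at least $n^{-C}$. The inequalities of Jensen and Chebyshev now give

$$
\int\ell(f)\,d\Pi\ge e^{-Ck_n}\ell^*\quad\text{with probability tending to one}.\tag{10}
$$

*Reduction to a polynomial net.* Part (ii) of the proof of Theorem 3.1 removes any set of exponentially small prior probability. Part (iii) applies whenever $N(\theta')>c_0n$, because Lemma A.3 does not require $f'$ to be far from $f_{\mathcal S'}$.

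By Lemma A.2 and condition 4, we may therefore restrict to $\mathcal Z_n$, to $\Delta(\mathcal S)\le\Delta_d+\epsilon$ with $\epsilon$ as in that proof, and to scales at most $n^C$. Choose a new net in this set, of polynomial size, using $\Delta(\mathcal S)$ as an additional coordinate. It can be made fine enough that $|\log\ell(f)-\log\ell(f')|\le1$, $d_H(f,f')\le1/n$ and $|\Delta(\mathcal S)-\Delta(\mathcal S')|\le1/n$.

*Numerator.* Write $\Delta'=\Delta(\mathcal S')-\Delta_d$, and let $\mathbb E_Z$ denote integration over $Z$. Fix $A>0$. We claim that, with probability tending to one, all net points satisfy

$$
\ell(f_{\mathcal S'})\le e^{k_n-n\Delta'/2}\ell^*,\qquad\mathbb E_Z\ell(f')\le e^{k_n}\ell(f_{\mathcal S'}),\tag{11}
$$

$$
\mathbb E_Z\big[\ell(f')\,1\{Z\in\mathcal Z_n,\ d_H(f',f_{\mathcal S'})>\epsilon_n/2\}\big]\le e^{-Ak_n}\ell(f_{\mathcal S'}).\tag{12}
$$

It is enough to bound each failure probability by $Ce^{-ck_n}$.

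Choose $l$ attaining the minimum in condition 2, and let $g=\log(f_{\mathcal S'}/f_{\mathcal S_l})$. By conditions 1 and 2, $g$ is uniformly bounded, $P_0g=-\Delta'$ and $P_0g^2\le C\Delta'$. So $P_0e^{\lambda g}\le e^{-\lambda\Delta'/2}$ for a small fixed $\lambda>0$. Markov's inequality gives the first bound in (11). It also gives the second, since $\ell(f')/\ell(f_{\mathcal S'})$ has mean at most one.

For (12), use the data reduced by $\mathcal S'$, whose true density is $f_{\mathcal S'}$. Let $A'$ be a large constant.

- If $N(\theta')\ge A'k_n$, apply Lemma A.3 with $k=\lfloor A'k_n/C\rfloor$, and reject when $\|\mathbb P_n-P_0\|_{\mathcal H}>\gamma/2$. This test has errors at most $e^{-cn}$, except for a set of paths $Z$ of probability at most $e^{-2Ak_n}$.
- If $N(\theta')<A'k_n$, Lemma A.2 and (3) bound the entropy by $Ck_n(\log n)^{D+1}=o(n\epsilon_n^2)$. This gives a test with errors at most $e^{-cn\epsilon_n^2}$.

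In both cases, Fubini's theorem and Markov's inequality yield (12).

Take $A$ large and combine (10)–(12). The posterior concentrates on $d_H(f',f_{\mathcal S'})\le\epsilon_n/2$ and $\Delta'\le\epsilon_n^2/\log n$. Condition 2 and the triangle inequality finish the proof. □

## References

Berk, R. H. (1966). "Limiting behavior of posterior distributions when the model is incorrect." *Annals of Mathematical Statistics*, 37: 51–58.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Castillo, I. and Randrianarisoa, T. (2024). "Deep horseshoe Gaussian processes." arXiv:2403.01737.

Chen, W.-K., Dafnis, N., and Paouris, G. (2015). "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors." *Advances in Mathematics*, 280: 643–689.

Coram, M. and Lalley, S. P. (2006). "Consistency of Bayes estimators of a binary regression function." *Annals of Statistics*, 34: 1233–1269.

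Diaconis, P. and Freedman, D. A. (1993). "Nonparametric binary regression: a Bayesian approach." *Annals of Statistics*, 21: 2108–2137.

Ghosal, S., Ghosh, J. K., and Ramamoorthi, R. V. (1999). "Posterior consistency of Dirichlet mixtures in density estimation." *Annals of Statistics*, 27: 143–158.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). "Convergence rates of posterior distributions." *Annals of Statistics*, 28: 500–531.

Gutmann, M. U. and Hyvärinen, A. (2012). "Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics." *Journal of Machine Learning Research*, 13: 307–361.

Kim, J., Ghosh, I., Pati, D., and Bandyopadhyay, D. (2026). "Finite-rank logistic Gaussian processes with exact likelihood for conditional density estimation." arXiv:2610.09452.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). "Misspecification in infinite-dimensional Bayesian statistics." *Annals of Statistics*, 34: 837–877.

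Odin, E., Bachoc, F., and Lagnoux, A. (2024). "Contraction rates and projection subspace estimation with Gaussian process priors in high dimension." arXiv:2403.03540.

Tokdar, S. T. (2011). "Dimension adaptability of Gaussian process models with variable selection and projection." arXiv:1112.0716.

Tokdar, S. T. and Ghosh, J. K. (2007). "Posterior consistency of logistic Gaussian process priors in density estimation." *Journal of Statistical Planning and Inference*, 137: 34–42.

Tokdar, S. T., Zhu, Y. M., and Ghosh, J. K. (2010). "Bayesian density regression with logistic Gaussian process and subspace projection." *Bayesian Analysis*, 5: 319–344.

van der Vaart, A. W. and van Zanten, J. H. (2009). "Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth." *Annals of Statistics*, 37: 2655–2675.

Yin, X., Li, B., and Cook, R. D. (2008). "Successive direction extraction for estimating the central subspace in a multiple-index regression." *Journal of Multivariate Analysis*, 99: 1733–1757.
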